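# One Flipped Spike Is Enough: Spontaneous White Noise in Deep Spiking Networks and the Cost of Forward-Only Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) learning relies on two forward passes with nearly equal parameters giving nearly equal outputs. Qin et al. (2026) found that a ZO method that trains a ReLU ResNet fails on its spiking counterpart, and attributed this to variance amplification by the Heaviside activation. We determine this amplification for deep networks. In a spiking residual network with $N$ neurons, one flipped spike goes on to flip a constant fraction of the output neurons, and any input perturbation much larger than $1/N$ flips one. Each such pass then carries its own independent Gaussian noise, which does not shrink with the perturbation. This holds for arbitrary norm-bounded pretrained weights with an independent Gaussian component, once the depth is much larger than $\log\log$ of the width. At random initialization we compute the limit exactly, and show that adaptive algorithms cannot distinguish the deterministic network from a noisy oracle. Estimating a gradient in a $k$-dimensional subspace at perturbation scale $\mu$ therefore takes $\Theta(k/\mu^2)$ forward passes, against $O(k)$ with ReLU. We also find the sharp constant.

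## 1. Introduction

Forward-only training is attractive for neuromorphic chips because it can reuse the circuits built for inference. It has succeeded on artificial neural networks (ANNs) (Malladi et al., 2023; Chen et al., 2024) because of a cancellation. Two passes on the same data, with parameters at distance $\mu$, differ by $O(\mu)$, so the finite difference has bounded variance as $\mu\to0$.

Qin et al. (2026) report a different picture for spiking neural networks (SNNs). In a spiking ResNet, many perturbations leave the loss unchanged, yet the gradient estimates have very high variance, particularly in shallow and middle layers. Their subspace-based method (SZO) restores training, and uses the unusually large scale $\mu=1$.

However, the existing analysis does not explain these observations. Proposition 3.1 of Qin et al. treats one neuron whose input is centered exactly at threshold. Their Theorem 5.4 assumes a large $\mu$ but does not show that it is needed. How much variance does a whole network produce, and can a better algorithm cancel it? We obtain the following answers.

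- **One spike starts an avalanche.** After a single flip, two passes separate to a distance of order one. The bound is non-asymptotic, holds at every width $n\ge8$, and allows pretrained weights (Theorem 3.1).
- **The avalanche is white noise.** Any fixed number of passes that differ in an early spike have independent noise components. Their variance is bounded below, regardless of the number of passes and the perturbation size (Theorem 3.3).
- **The limit is explicit.** At random initialization, we compute the probability that a perturbation is effective and the noise it creates at each depth (Theorem 4.1). The network is equivalent to a noisy oracle, even under adaptive queries with exact answers (Theorem 4.2).
- **Large perturbations are necessary.** We determine the least gradient error of adaptive forward-only algorithms up to a factor $1+O(\mu)$. The coordinate-wise SZO estimator attains it (Theorem 5.1).

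The underlying square-root instability is known from the mean-field theory of binary neurons (van Vreeswijk & Sompolinsky, 1998). Appendix A discusses this and other related work.

## 2. Preliminaries

### 2.1. Spiking Residual Networks

A leaky integrate-and-fire neuron run for one time-step from rest is a Heaviside unit $H$. This is the setting of Figure 1 of Qin et al. We consider width $n$, depth $L$ and $N=nL$:

$$h_0=x,\qquad s_l=H(W_l\tilde h_l),\qquad h_{l+1}=h_l+U_ls_l,\qquad f=\langle a,s_L\rangle. \tag{1}$$

Here $h_l\in\mathbb R^n$ is the residual stream and $\tilde h=(h,1)$, so the last column of $W_l$ holds the biases and thresholds.

**Assumption 2.1** (Pretrained weights with a Gaussian component). The input satisfies $\|x\|\le1$, and

$$W_l=\bar W_l+G_l,\qquad U_l=\bar U_l+\frac{b}{n\sqrt L}\,G_l',\qquad a=\bar a+\frac{G''}{\sqrt n}.$$

Here $b>0$, and $G_l,G_l',G''$ have independent standard Gaussian entries. The barred quantities are deterministic, with operator norms $\|\bar W_l\|\le A\sqrt n$ and $\|\bar U_l\|\le A/(L\sqrt n)$.

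With this scaling, the pretrained parts move the stream by $O(A)$ in total and the Gaussian parts by $O(b)$. The latter can model initialization or device mismatch. They are drawn once, so *the network is a deterministic function*. The **standard network** has unit inputs, $\bar U_l=0$, $\bar a=0$, and a common mean threshold $\vartheta$, that is, $\bar W_l\tilde h=-\vartheta\mathbf 1$.

We compare **passes** that share the Gaussian weights and the $\bar U_l$, but may have different inputs and different $\bar W_l$. A **flip** between two passes is a neuron that spikes in exactly one of them. We write $S$ for the first layer with a flip, and $S=\infty$ if there is none.

All limits are taken as $n,L\to\infty$ with $L/\log\log n\to\infty$. No other relation between width and depth is needed. Constants $c,C,L_0>0$ depend only on $A$ and $b$, and $\Phi$ is the standard normal distribution function.

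### 2.2. Zeroth-Order Optimization

Let $\theta\in\mathbb R^k$ be coordinates in a subspace, and let $\mathcal L_{\mathcal B}$ be the objective on a batch $\mathcal B$ of size $B$. The estimator SZO-CGE uses $2kB$ single-example passes to compute

$$\hat g_i=\frac{\mathcal L_{\mathcal B}(\theta+\mu e_i)-\mathcal L_{\mathcal B}(\theta-\mu e_i)}{2\mu},\qquad i=1,\dots,k. \tag{2}$$

## 3. Analysis on the Amplification of a Single Spike

Streams at distance $\rho$ disagree on a fraction of order $\rho$ of the neurons. Each flip has unit size, so $\rho^2$ grows at a rate of order $\rho$. The equation $(\rho^2)'=\rho$ has many solutions starting from zero, including zero itself. Our first theorem shows that one flip makes the finite network leave zero at once.

**Theorem 3.1** (Avalanche). *Suppose Assumption 2.1 holds, $n\ge8$ and $L\ge L_0$. Let $\varepsilon=N^{-1/2}+(\log L+\log\log n)/L$. For any two passes and all $r,u\in(0,1]$,*

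$$\Pr\big(\|h_l-h_l'\|\le r\text{ for some }l\text{ with }S+uL\le l\le L\big)\le C\Big(\frac ru\Big)^{2/3}+\frac{C\varepsilon}{u}+2e^{-2n}, \tag{3}$$

$$\Pr(S\ge uL)\le\exp\big(-cuN\|x-x'\|\big)+2e^{-2n}. \tag{4}$$

The size of the perturbation does not appear in (3). Even at fixed width, inputs whose distance tends to zero as $L\to\infty$ can end at a distance of order one. Hence the maps $x\mapsto h_L$ have no locally uniform continuous depth limit. Both the jump and the depth are needed for this.

**Proposition 3.2** (No avalanche without spikes or without depth). *Suppose only the inputs differ.*

1. *If $H$ is replaced by ReLU, then $\mathbb E\|h_L-h_L'\|^2\le C\|x-x'\|^2$.*
2. *In the standard spiking network, $\mathbb E\|h_L-h_L'\|^2\le C\|x-x'\|^{2^{1-L}}$.*

At distance $N^{-1/2}$ a flip is nearly certain, yet part 2 rules out an avalanche when $2^L=o(\log n)$. So a depth of order $\log\log n$ is necessary.

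A large difference between two passes might still cancel in a combination of many passes. The next theorem excludes this.

**Theorem 3.3** (White noise). *Suppose Assumption 2.1 holds. Fix $Q\ge2$ and $t\in[0,1)$, and let $\Sigma_{ij}=\langle s_L^i,s_L^j\rangle/n$ for $Q$ passes. Then, uniformly over the passes,*

$$\Pr\big(\text{every pair has a flip in a layer}\le tL,\ \text{and}\ \lambda_{\min}(\Sigma)<c(1-t)\big)\to0.$$

*The constant $c$ does not depend on $Q$.*

Given all weights except the readout, the outputs $f^1,\dots,f^Q$ are Gaussian with covariance $\Sigma$. When $\lambda_{\min}(\Sigma)\ge c(1-t)$, each output contains an independent component of that variance. Every combination $\sum_iw_if^i$ then has conditional variance at least $c(1-t)\|w\|^2$. For $Q=2$, at least a fraction $2c(1-t)$ of the output neurons flip.

## 4. The Depth Limit of Spiking Residual Networks

### 4.1. Exact Law of Separation

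We now turn to the standard network. Consider two centered, jointly Gaussian variables of variance $v$ whose difference has variance $\rho^2$. By the formula of Plackett (1954), they lie on opposite sides of $\vartheta$ with probability

$$\psi(v,\rho)=\frac1\pi\int_0^{2\arcsin(\rho/(2\sqrt v))}\exp\Big(-\frac{\vartheta^2}{v(1+\cos\beta)}\Big)\,d\beta.$$

On $[0,1]$, consider the equations

$$v'=b^2\,\Phi(-\vartheta/\sqrt v),\quad v(0)=2,\qquad\qquad \rho'=\frac{b^2\,\psi(v,\rho)}{2\rho}. \tag{5}$$

The last right-hand side is smooth and *strictly positive* on $0\le\rho<2\sqrt v$, because $\partial_\rho\psi(v,0)=e^{-\vartheta^2/(2v)}/(\pi\sqrt v)$. For $\delta\in[0,2]$, let $\rho_{\tau,\delta}$ equal $\delta$ up to time $\tau$ and solve (5) afterwards. It stays in this domain since $(\rho^2)'\le2v'$.

**Theorem 4.1** (Exact separation law). *Consider two passes of the standard network with $\|x-x'\|\to\delta$. A total of $o(N)$ rows of the $\bar W_l$, $l<L$, may be perturbed within Assumption 2.1. Let $\tau=\min(S/L,1)$. Then, in probability,*

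$$\max_{l\le L}\Big|\,\|h_l-h_l'\|-\rho_{\tau,\delta}(l/L)\Big|\to0,\qquad \frac{\|s_L-s_L'\|^2}{n}-\psi\big(v(1),\rho_{\tau,\delta}(1)\big)\to0.$$

*If only the inputs differ and $N\|x-x'\|\to\nu<\infty$, then for $t\in(0,1)$,*

$$\Pr(\tau>t)\to\exp\Big(-\nu\int_0^t\partial_\rho\psi(v(w),0)\,dw\Big). \tag{6}$$

Define

$$\sigma(t)^2=\tfrac12\,\psi\big(v(1),\rho_{t,0}(1)\big),\qquad \sigma=\sigma(0)>0.$$

A vanishing perturbation whose first flip occurs at relative depth $t$ changes the output by approximately $\mathcal N(0,2\sigma(t)^2)$. This variance decreases in $t$ and has order $1-t$. For $\vartheta=0$, one flip near the input flips about 2% of the output neurons when $b=1$, and about 21% as $b\to\infty$.

### 4.2. Equivalence with a Noisy Oracle

For $z\in[-1,1]$, define the continuous function

$$K(z)=\Phi\big(-\vartheta/\sqrt{v(1)}\big)-\tfrac12\,\psi\big(v(1),\rho_{0,\sqrt{2-2z}}(1)\big).$$

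Fix $Q$ and a resolution $\delta_N\to0$ with $N\delta_N\to\infty$. An **admissible** algorithm evaluates $f$ exactly at $Q$ unit vectors that are pairwise at least $\delta_N$ apart. It may be randomized, adaptive and computationally unbounded.

**Theorem 4.2** (The deterministic network is a noisy oracle). *The kernel $K(\langle x,x'\rangle)$ is positive semidefinite on every sphere, and $\kappa:=K'(0)>0$. Let $\mathcal G$ be a centered Gaussian field with this covariance. Consider the oracle that answers $\mathcal G(x)+\sigma\zeta$, with a fresh standard Gaussian $\zeta$ at each query. The total variation distance between the transcripts obtained from this oracle and from the standard network tends to zero, uniformly over admissible algorithms.*

## 5. Theoretical Analysis of Forward-Only Learning

Let $P\in\mathbb R^{n\times k}$ be a fixed matrix with orthonormal columns. Let the data $x$ be uniform on the unit sphere of $\operatorname{range}(P)^\perp$. We attach a trainable $k$-dimensional shift to the input of the standard network, and take the mean output as the objective:

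$$x(\theta)=\sqrt{1-\|\theta\|^2}\,x+P\theta,\qquad \mathcal L(\theta)=\mathbb E_xf(x(\theta)).$$

The target is the gradient at scale $\mu$ that an infinite batch would give,

$$g_i=\frac{\mathcal L(\mu e_i)-\mathcal L(-\mu e_i)}{2\mu}.$$

**Theorem 5.1** (Optimal error of forward-only gradient estimation). *Fix $k$, $Q$ and $\mu\in(0,1/2]$, and let*

$$\mathcal R=\frac{k}{\kappa^{-1}+Q\mu^2/(k\sigma^2)}.$$

1. *Every admissible algorithm whose queries satisfy $\|P^\top x\|\le\mu$ outputs an estimate with $\liminf\mathbb E\|\hat g-g\|^2\ge\mathcal R$.*
2. *If $Q=2kB$, a constant multiple of SZO-CGE has limiting error at most $(1+O(\mu))\mathcal R$. The limiting variance of (2) across batches is $(\sigma^2+O(\mu))/(2B\mu^2)$ per coordinate.*
3. *The target has size $\lim\mathbb E\|g\|^2=k(\kappa+O(\mu^4))$.*

*Expectations include the weights, and the implied constants depend only on $b$ and $\vartheta$.*

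The algorithm in part 1 sees raw outputs, chooses its own data, and may reuse examples freely. For small $\mu$, it still needs about $k\sigma^2/(\kappa\mu^2)$ passes to halve the error of the trivial estimate $0$. With ReLU, Proposition 3.2 gives error $O(k^2/Q)$ at every $\mu$.

## 6. Discussion on Neuromorphic On-Chip Learning

The results agree qualitatively with the observations of Qin et al. **(1)** Rare effective perturbations and high variance occur together, because a small perturbation either flips nothing or starts an avalanche. **(2)** Shallow and middle layers suffer most, because $\sigma(t)^2$ has the order of the remaining depth. **(3)** Large perturbations are needed by every admissible estimator. **(4)** Reducing the dimension saves more passes for SNNs than for ANNs, because each direction costs order $\mu^{-2}$ passes instead of order one.

## 7. Conclusion

A deep spiking residual network generates its own noise. Repeating a pass on the same data with almost the same parameters does not reproduce that noise, so finite differences cannot cancel it. We computed the noise and its cost for forward-only gradient estimation.

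**Limitations:** The model is fully connected, has one time-step and has no batch normalization. Assumption 2.1 covers mismatch added after training, but not weights trained from the Gaussian component itself. Theorems 4.2 and 5.1 concern the standard network, input perturbations of resolution coarser than $1/N$, and a number of queries held fixed in the limit. The lower bound is for gradient estimation, not for a whole training run.

## References

- Bafico and Baldi (1982). Small random perturbations of Peano phenomena. *Stochastics*.
- Bernard, Gawędzki and Kupiainen (1998). Slow modes in passive advection. *J. Stat. Phys.*
- Blumenfeld, Gilboa and Soudry (2019). A mean field theory of quantized deep networks. *NeurIPS*.
- Casella and Hwang (1982). Limit expressions for the risk of James–Stein estimators. *Canad. J. Statist.*
- Chen et al. (2024). DeepZero: Scaling up zeroth-order optimization for deep model training. *ICLR*.
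- Di Lillo, Marinucci, Salvi and Vigogna (2025). Fractal and regular geometry of deep neural networks. Preprint.
- Duchi, Jordan, Wainwright and Wibisono (2015). Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*.
- Gygax and Zenke (2024). Elucidating the theoretical underpinnings of surrogate gradient learning in spiking neural networks. arXiv:2404.14964.
- Hayou (2022). On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688.
- Hayou and Yang (2023). Width and depth limits commute in residual networks. *ICML*.
- Jonasson, Steif and Zeitouni (2023). Noise sensitivity and stability of deep neural networks for binary classification. *Stochastic Process. Appl.*
- Le Jan and Raimond (2002). Integration of Brownian vector fields. *Ann. Probab.*
- London et al. (2010). Sensitivity to perturbations in vivo implies high noise and suggests rate coding in cortex. *Nature*.
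- Malladi et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Marion, Fermanian, Biau and Vert (2022). Scaling ResNets in the large-depth regime. arXiv:2206.06929.
- Monteforte and Wolf (2012). Dynamic flux tubes form reservoirs of stability in neuronal circuits. *Phys. Rev. X*.
- Patarin (2008). The "coefficients H" technique. *SAC*.
- Peluchetti and Favaro (2020). Infinitely deep neural networks as diffusion processes. *AISTATS*.
- Plackett (1954). A reduction formula for normal multivariate integrals. *Biometrika*.
- Qin, Yin, Guo, Liu, Huang and Wen (2026). Zeroth-order forward-only SNN training inspiring neuromorphic on-chip learning. *ICML*.
- Schoenberg (1942). Positive definite functions on spheres. *Duke Math. J.*
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- van Vreeswijk and Sompolinsky (1998). Chaotic balanced state in a model of cortical circuits. *Neural Computation*.

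## A. Related Work

**Sensitivity of Threshold Networks.** Van Vreeswijk and Sompolinsky (1998) derived the square-root growth law in a mean-field model of recurrent binary neurons. Sensitivity to single spikes was studied in cortex by London et al. (2010) and in recurrent models by Monteforte and Wolf (2012). For networks without skip connections, Blumenfeld et al. (2019) analyze signal propagation under quantization, Jonasson et al. (2023) prove noise sensitivity, and Di Lillo et al. (2025) describe fractal geometry at infinite width. In those networks, growing depth also erases the input. Here the signal survives ($\kappa>0$) alongside the white noise, which makes the cost of extracting it a meaningful question.

**Depth Limits of Residual Networks.** Lipschitz activations lead to stochastic differential equations and continuous kernels (Peluchetti & Favaro, 2020; Marion et al., 2022; Hayou, 2022; Hayou & Yang, 2023). The limit kernel for spikes has a jump of size $\sigma^2$ on the diagonal.

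**Spontaneous Stochasticity.** Particles in rough random flows can separate from zero initial distance (Bernard et al., 1998; Le Jan & Raimond, 2002). Small noise also selects among the solutions of non-Lipschitz equations (Bafico & Baldi, 1982). Theorem 4.1 is an analogue in which the first flip makes the selection.

**ZO Optimization.** The difference between noisy evaluations and paired evaluations is classical (Shamir, 2013; Duchi et al., 2015). Gygax and Zenke (2024) discuss the high variance of finite differences between uncoupled runs of stochastic SNNs. In our setting the runs share all their randomness.

## B. Auxiliary Lemmas

Let $\mathcal F_l$ be generated by $G_j,G_j'$ for $j<l$, and let $\mathcal F_l^+$ also include $G_l$. For two passes, put $\Delta_l=h_l-h_l'$ and $D_l=\|\Delta_l\|^2$. Let $J_l$ be the number of flips in layer $l$. Throughout, $\xi\sim\mathcal N(0,I_n)$ and $M=1+A+6b$.

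**Lemma B.1** (Bounded streams). *Each pass satisfies $\Pr(\max_l\|h_l\|>M)\le e^{-2n}$.*

*Proof.* The terms $\bar U_ls_l$ have total norm at most $A$. Along a fixed unit vector, the remaining increments are conditionally centered Gaussian with variance at most $b^2/N$. Their partial sums exceed $3b$ with probability at most $e^{-9n/2}$. A union bound over a $1/2$-net of size $5^n$ finishes the proof. □

**Lemma B.2** (Mass near threshold). *Let $Y\sim\mathcal N(m,w-d^2)$, where $|m|\le R$, $1\le w\le R^2$ and $0<d\le\sqrt w$. Then $\mathbb E\,\Phi(-|Y|/d)\ge c_Rd$.*

*Proof.* If $d^2\le1/2$, the density of $Y$ is bounded below on $[-1,1]$, so $\Pr(|Y|\le d)\ge c_Rd$. Otherwise, $|Y|/d\le2\sqrt2R$ with probability at least $1/2$, and $d\le R$. □

**Lemma B.3** (Number of flips). *Given $\mathcal F_l$, if $\|h_l\|,\|h_l'\|\le M$, then $J_l$ is a sum of independent Bernoulli variables, and its mean is at least $cn\|\Delta_l\|$.*

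*Proof.* Let $d$ be the distance from $\tilde h_l$ to the line spanned by $\tilde h_l'$. For every real $t$,

$$\|\Delta_l\|\le\|h_l-th_l'\|+M|1-t|\le\sqrt{1+M^2}\,\|\tilde h_l-t\tilde h_l'\|.$$

Hence $d\ge c\|\Delta_l\|$. Since $\|\bar W_l\tilde h_l\|^2\le A^2(1+M^2)n$, at least half of the neurons have mean potential bounded by $C$ in the first pass. For such a neuron, condition on its potential in the second pass. Its potential in the first is $Y+d\zeta$, with $Y$ as in Lemma B.2 and $\zeta$ an independent standard Gaussian. It therefore flips with probability at least $\mathbb E\,\Phi(-|Y|/d)\ge cd$. Different neurons use independent rows of $G_l$. □

**Lemma B.4** (Inverse moment; cf. Casella & Hwang, 1982). *If $n\ge8$ and $y\in\mathbb R^n$, $s\ge0$ are not both zero, then*

$$\mathbb E\,\|y+s\xi/\sqrt n\|^{-2}\le(\|y\|^2+s^2/2)^{-1}.$$

*Proof.* Assume $s>0$ and put $\lambda=n\|y\|^2/s^2$. Let $\Pi$ be Poisson with mean $\lambda/2$, and let $\phi(j)=1/(n-4+2j)$. The squared norm has the law of $(s^2/n)\chi^2_{n+2\Pi}$, so the left side equals $(n/s^2)\,\mathbb E\phi(\Pi+1)$. Moreover,

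$$1=(n-4)\,\mathbb E\phi(\Pi)+\lambda\,\mathbb E\phi(\Pi+1)\ge(n-4+\lambda)\,\mathbb E\phi(\Pi+1).$$

The claim follows from $n-4\ge n/2$. □

**Lemma B.5** (Truncated mean). *If $J$ is a sum of independent Bernoulli variables with $\mathbb EJ=\lambda$, and $y\ge1$, then $\mathbb E\min(J,y)\ge\min(\lambda,y)/4$.*

*Proof.* We have $\min(J,y)\ge y(1-e^{-J/y})$ and $\mathbb Ee^{-J/y}\le\exp(-\lambda(1-e^{-1/y}))$. Apply $1-e^{-x}\ge\min(x,1)/2$ twice. □

For $Q$ passes, let $X_l$ and $Y_l$ have columns $h_l^i$ and $s_l^i$. Put $\Gamma_l=X_l^\top X_l$, $\Sigma_l=Y_l^\top Y_l/n$ and $\bar\Sigma_l=\mathbb E[\Sigma_l\mid\mathcal F_l]$.

**Lemma B.6** (Gram recursion). *We have*

$$\Gamma_{l+1}=(X_l+\bar U_lY_l)^\top(X_l+\bar U_lY_l)+\frac{b^2}L\Sigma_l+E_l,$$

*where $\max_l\|\sum_{j<l}\alpha_jE_j\|\to0$ for any bounded deterministic weights $\alpha_j$. Also $\max_l\|L^{-1}\sum_{j<l}(\Sigma_j-\bar\Sigma_j)\|\to0$ and $\|\Sigma_L-\bar\Sigma_L\|\to0$. All three limits hold in probability, uniformly over the passes.*

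*Proof.* Fix a unit vector $w$. Given $\mathcal F_l^+$, the vector $X_{l+1}w$ has the law of $y+s\xi/\sqrt n$, with $y=(X_l+\bar U_lY_l)w$ and $s^2=b^2w^\top\Sigma_lw/L$. So $w^\top E_lw$ is conditionally centered with variance $(4\|y\|^2s^2+2s^4)/n$. This is at most $C_Q/N$ while the streams are bounded by $M$. The entries of $\Sigma_l-\bar\Sigma_l$ are conditionally centered with variance at most $1/n$. Apply Doob's inequality, polarization and Lemma B.1. □

**Lemma B.7** (Small separations). *In the standard network, let $h-h'=\delta e$ with $\|e\|=1$, and let $p$ be the flip probability of a neuron. Then $p\le\delta/\pi$. If $\delta\to0$ and $\langle h,e\rangle\to0$ with $\|h\|$ bounded, then $p/\delta-\partial_\rho\psi(1+\|h\|^2,0)\to0$.*

*Proof.* Put $\chi=\langle h,e\rangle$ and $w=1+\|h\|^2$. The two potentials are $Y-\vartheta$ and $Y-\vartheta-\delta\zeta$, with $\zeta$ standard Gaussian. Given $\zeta$, we have $Y\sim\mathcal N(\chi\zeta,w-\chi^2)$, and $w-\chi^2\ge1$. A flip occurs when $Y-\vartheta$ lies between $0$ and $\delta\zeta$. Integrate the conditional density over this interval, and use $\mathbb E|\zeta|=\sqrt{2/\pi}$ and dominated convergence. □

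## C. Proof of Theorem 3.1

We use a potential that measures the number of layers needed to reach distance $\eta\in(0,1]$. Its argument is an inverse squared distance:

$$\Psi(z)=\frac{L}{\sqrt{z+\eta^{-2}}}+\log\Big(1+\frac{L^8}{z+1}\Big)-\log\log(z+e)-\frac{\sqrt z}{n}.$$

Each of the four terms is convex and decreasing, and $\Psi\le L\eta+9\log L$.

**Lemma C.1** (Progress at every scale). *Fix $c_1,c_2\in(0,1]$. Let $0<Z\le\eta^2$, let $J$ be a sum of independent Bernoulli variables with $\mathbb EJ\ge c_1n\sqrt Z$, and put $Z'=Z+c_2J/N$. For $L\ge L_0$,*

$$\mathbb E\,\Psi(1/Z')\ge\Psi(1/Z)+c,$$

*where $c$ and $L_0$ depend only on $c_1,c_2$.*

*Proof.* Since $Z'\ge Z$, no term decreases, so it suffices to find one that gains $c$. Write $z=1/Z$ and $z'=1/Z'$. If $Z'\ge(1+x)Z$ with $x\in[0,1]$, then

$$z'+w\le(1-x/4)(z+w)\qquad\text{for }0\le w\le z. \tag{7}$$

This applies to $w=0$, $w=1$ and $w=\eta^{-2}$. We split into cases using the identity $NZ=(n\sqrt Z)(L\sqrt Z)$.

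*Case 1: $NZ\ge1$ and $L\sqrt Z\ge1$.* Take $x=c_2\min(J,NZ)/(NZ)$. Lemma B.5 gives $\mathbb Ex\ge c/(L\sqrt Z)$. The first term is at least $L\sqrt{Z/2}$, and by (7) it is multiplied by at least $1+x/8$. Its expected gain is at least $c$.

*Case 2: Case 1 fails and $n\sqrt Z\le1$.* Then $NZ<1$. Lemma B.5 gives $\Pr(J\ge1)\ge cn\sqrt Z$. On this event (7) holds with $x=c_2$, so the fourth term gains at least $c/(n\sqrt Z)$.

*Case 3: Case 1 fails and $n\sqrt Z>1$.* Then $L\sqrt Z<1$. Lemma B.5 with $y=n\sqrt Z$ gives $\Pr(J\ge c_1y/8)\ge c_1/8$. On this event $Z'\ge Z+c\sqrt Z/L$.

If $Z\ge L^{-8}$, then (7) holds with $x=c$, and $L^8/(z+1)\ge1/2$. So the second term gains a constant. If $Z<L^{-8}$, then $Z'\ge cZ^{5/8}\ge Z^{3/4}$ for $L\ge L_0$. So the third term gains at least $\log(5/4)$. □

*Proof of Theorem 3.1.* For $l\le S$ we have $\Delta_l=x-x'$. While the streams are bounded by $M$, Lemma B.3 shows that each such layer has no flip with conditional probability at most $\exp(-cn\|x-x'\|)$. With Lemma B.1, this proves (4).

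**One step.** Given $\mathcal F_l^+$, the vector $\Delta_{l+1}$ has the law of $y+s\xi/\sqrt n$, where

$$s^2=\frac{b^2J_l}N,\qquad y=\Delta_l+\bar U_l(s_l-s_l'),\qquad \|y-\Delta_l\|\le\frac{As}{b\sqrt L}.$$

Put $\gamma=4A^2/b^2$. Then

$$\|y\|^2+\frac{s^2}2\ge D_l-\frac{2As\sqrt{D_l}}{b\sqrt L}+\frac{s^2}2\ge\Big(1-\frac\gamma L\Big)D_l+\frac{s^2}4.$$

Let $Z_l=(1-\gamma/L)^{-l}D_l$, so that $D_l\le Z_l\le e^{2\gamma}D_l$ for $L\ge2\gamma$. With $c_2=\min(b^2/4,1)$, Lemma B.4 gives, for $l\ge S$,

$$\mathbb E\big[Z_{l+1}^{-1}\mid\mathcal F_l^+\big]\le\big(Z_l+c_2J_l/N\big)^{-1}. \tag{8}$$

In particular, $1/Z_l$ is a supermartingale from layer $S+1$ on, and its conditional mean at that layer is at most $N/c_2$.

**Escape.** On $\{S<L\}$, let $T$ be the first $l\ge S+1$ at which $Z_l\ge\eta^2$, or a stream has norm above $M$, or $l=L$. For $S<l<T$, Jensen's inequality, (8), Lemma B.3 and Lemma C.1 give

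$$\mathbb E\big[\Psi(1/Z_{l+1})\mid\mathcal F_l\big]\ge\Psi(1/Z_l)+c.$$

By Jensen's inequality again, the conditional mean of the initial value $\Psi(1/Z_{S+1})$ is at least $\Psi(N/c_2)\ge-CL\varepsilon$. Since $\Psi\le L\eta+9\log L$, optional stopping yields

$$\mathbb E\big[(T-S-1)\mathbf 1_{S<L}\big]\le CL(\eta+\varepsilon).$$

We may assume $uL\ge2$ and $r\le u$, since otherwise (3) is trivial. Markov's inequality then gives

$$\Pr(S<L,\ T\ge S+uL)\le C(\eta+\varepsilon)/u.$$

**No return.** Suppose the event in (3) occurs, the streams stay bounded by $M$, and $T<S+uL$. Then $1/Z_T\le\eta^{-2}$, and $1/Z_l\ge e^{-2\gamma}r^{-2}$ at a later layer. By the maximal inequality for nonnegative supermartingales, this has probability at most $Cr^2/\eta^2$. Adding the bounds and choosing $\eta=r^{2/3}u^{1/3}$ proves (3). □

## D. Proof of Proposition 3.2

ReLU is 1-Lipschitz, so $\mathbb E[\|s_l-s_l'\|^2\mid\mathcal F_l]\le(A^2+1)nD_l$. Hence $\mathbb E[D_{l+1}\mid\mathcal F_l]\le(1+C/L)D_l$, which proves part 1.

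For part 2, put $d_l=\mathbb ED_l$, so that $d_l\le4+b^2$. Lemma B.7 and Jensen's inequality give

$$d_{l+1}\le d_l+\frac{b^2\sqrt{d_l}}{\pi L}\le C\sqrt{d_l},$$

with $C\ge1$. Iterating gives $d_L\le C^2d_0^{2^{-L}}$. □

## E. Proof of Theorem 3.3

By Lemma B.1, we may work on the event that all streams are bounded by $M$.

**Step 1: spikes feed the stream.** For every $w\in\mathbb R^Q$, we have $\|\bar U_lY_lw\|\le(A/L)\sqrt{w^\top\Sigma_lw}$. Therefore

$$\|(X_l+\bar U_lY_l)w\|^2\ge\Big(1-\frac\gamma L\Big)w^\top\Gamma_lw-\frac{b^2}{4L}\,w^\top\Sigma_lw.$$

Lemma B.6 gives $\Gamma_{l+1}\succeq(1-\gamma/L)\Gamma_l+\frac{b^2}{2L}\Sigma_l+E_l$. Put $m_l=L^{-1}\sum_{j<l}\lambda_{\min}(\bar\Sigma_j)$. Iterating, we obtain

$$\lambda_{\min}(\Gamma_l)\ge c\,m_l-\omega\quad\text{for all }l,\qquad\text{where }\omega\to0\text{ in probability}. \tag{9}$$

**Step 2: the stream feeds the spikes.** Let $\lambda=\lambda_{\min}(\Gamma_l)>0$. Given $\mathcal F_l$, the $Q$ potentials of one neuron are Gaussian with covariance $\Gamma_l+\mathbf 1\mathbf 1^\top$. Write them as $Y+\sqrt\lambda\,\zeta$, with $\zeta\sim\mathcal N(0,I_Q)$ independent of $Y$.

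Given $Y$, the $Q$ spikes are independent, and spike $i$ has variance at least $\frac12\Phi(-|Y_i|/\sqrt\lambda)$. Their second-moment matrix dominates the mean of this diagonal conditional covariance. For each $i$, at least half of the neurons have mean potential bounded by $C$. Lemma B.2 therefore gives

$$\lambda_{\min}(\bar\Sigma_l)\ge c\sqrt{\lambda_{\min}(\Gamma_l)}. \tag{10}$$

The constants $c$ in (9) and (10) do not depend on $Q$.

**Step 3: a positive seed.** Put $u=(1-t)/3$ and fix $r\in(0,1]$. Suppose every pair has flipped by layer $tL$. By Theorem 3.1, outside an event of probability at most $CQ^2(r/u)^{2/3}+o(1)$, all pairwise distances are at least $r$ for $l\ge(t+u)L$.

In these layers $\lambda_{\min}(\bar\Sigma_l)\ge\beta$, for some $\beta=\beta(r,Q,A,b)>0$. Indeed, at least half of the neurons have all $Q$ mean potentials bounded by $C\sqrt Q$. The spikes of such a neuron are indicators of halfspaces with pairwise non-parallel normals $\tilde h_l^i$. Each jumps across its own hyperplane, so they are linearly independent. Their second-moment matrix is thus positive definite. It depends continuously on the means and on $\Gamma_l$, which range over a compact set.

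**Step 4: growth.** For large $L$ and $l\ge(t+2u)L$, Step 3 gives $m_l\ge\beta u/2$. With probability tending to one, $\omega$ is at most half of the first term in (9) for all these $l$. Then (10) gives

$$\lambda_{\min}(\bar\Sigma_l)\ge c_3\sqrt{m_l},\qquad m_{l+1}\ge m_l+c_3\sqrt{m_l}/L,$$

with $c_3$ independent of $Q$ and $r$. Once $c_3/L\le\sqrt{\beta u/2}$, this implies $\sqrt{m_{l+1}}\ge\sqrt{m_l}+c_3/(3L)$. Hence $\sqrt{m_L}\ge c_3u/4$ and $\lambda_{\min}(\bar\Sigma_L)\ge c_3^2u/4$.

Since $\Sigma_L-\bar\Sigma_L\to0$, the probability in the theorem, with $c=c_3^2/24$, has limit superior at most $CQ^2(r/u)^{2/3}$. Let $r\to0$. □

## F. Proof of Theorem 4.1

**Limit equation.** Since $\bar U_l=0$, Lemma B.6 gives, uniformly in $l$,

$$\Gamma_l=\Gamma_0+\frac{b^2}L\sum_{j<l}\bar\Sigma_j+o_P(1).$$

The perturbed rows contribute $o(1)$. So we may compute $\bar\Sigma_j$ as in the standard network, where it is a continuous function of $\Gamma_j$. Its diagonal entries have the form $\Phi(-\vartheta/\sqrt{1+\|h_j\|^2})$, which is Lipschitz in $\|h_j\|^2$. By Grönwall's inequality, $1+\|h_l\|^2-v(l/L)\to0$ uniformly in probability, for both passes.

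The linear interpolation of $l/L\mapsto D_l$ is within $o_P(1)$ of a $b^2$-Lipschitz function. It is therefore tight jointly with $\tau$. Every subsequential limit $(D,\tau)$ satisfies

$$D(t)=\delta^2+b^2\int_0^t\psi\big(v(w),\sqrt{D(w)}\big)\,dw.$$

Thus $D$ is nondecreasing, and $\sqrt D$ solves (5) wherever it is positive.

**Selection.** If $\delta>0$, then $\tau=0$ by (4), and $\sqrt D=\rho_{0,\delta}$ by uniqueness.

If $\delta=0$, then $\sqrt D=\rho_{\tau',0}$, where $\tau'=\sup\{t:D(t)=0\}$. We have $\tau'\ge\tau$, because $D_l=D_0$ for $l\le S$. Conversely, (3) and the portmanteau theorem give

$$\Pr\big(\tau+2u<1,\ D(\tau+2u)<r^2\big)\le C(r/u)^{2/3}.$$

Letting $r\to0$ and then $u\to0$ shows that $\tau'\le\tau$ almost surely.

The map $\tau\mapsto\rho_{\tau,\delta}$ is continuous in the uniform norm, so the first limit follows. The second follows from $\Sigma_L-\bar\Sigma_L\to0$ and the continuity of $\bar\Sigma_L$ in $\Gamma_L$.

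**The first flip.** Suppose only the inputs differ. The case $x=x'$ is trivial, so write $x-x'=de$ with $d>0$ and $\|e\|=1$. Then $\langle h_l,e\rangle$ equals $d/2$ plus a martingale of variance at most $b^2/n$.

Let $R$ be the first layer at which $|\langle h_l,e\rangle|$ or $|1+\|h_l\|^2-v(l/L)|$ exceeds a tolerance. Let the tolerance tend to zero slowly enough that $\Pr(R\le L)\to0$. Let $p_l$ be the flip probability of a neuron for the streams $h_l$ and $h_l-de$. Lemma B.7 gives, uniformly for $l<R$,

$$np_l=\frac1L\Big(\nu\,\partial_\rho\psi\big(v(l/L),0\big)+o(1)\Big).$$

The process $\mathbf 1_{S\ge l}\prod_{j<l}(1-p_j)^{-n}$, stopped at $R$, is a uniformly bounded martingale with mean one. On $\{R>L\}$, the product at $l=\lfloor tL\rfloor+1$ converges uniformly to the reciprocal of the right side of (6). Taking expectations proves (6). □

## G. Proof of Theorem 4.2

**The kernel.** Uniformly over unit pairs with $x=x'$ or $\|x-x'\|\ge\delta_N$, we claim that

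$$\mathbb E\,\Big|\frac{\langle s_L(x),s_L(x')\rangle}n-K(\langle x,x'\rangle)-\sigma^2\mathbf 1_{x=x'}\Big|\to0. \tag{11}$$

The firing rate $\|s_L\|^2/n$ tends to $\Phi(-\vartheta/\sqrt{v(1)})=K(1)+\sigma^2$, which settles $x=x'$. Given any sequence of separated pairs, pass to a subsequence along which the distance converges. Then $\tau\to0$ by (4). Apply Theorem 4.1 and the identity $2\langle s,s'\rangle=\|s\|^2+\|s'\|^2-\|s-s'\|^2$. All terms in (11) are bounded, so convergence in probability suffices.

For distinct points on a fixed sphere, (11) shows that $(K(\langle x_i,x_j\rangle))+\sigma^2I$ is a limit of Gram matrices. Replace each point by $m$ distinct nearby points, average over each group, and let the groups shrink. This gives $(K(\langle x_i,x_j\rangle))+(\sigma^2/m)I\succeq0$ for every $m$. So $K$ is positive semidefinite.

By Schoenberg (1942), a continuous function that is positive semidefinite on all spheres has the form

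$$K(z)=\sum_{j\ge0}\kappa_jz^j,\qquad \kappa_j\ge0,\quad\sum_j\kappa_j<\infty. \tag{12}$$

The flow of the smooth scalar equation for $\rho$ has a positive derivative in its initial value, and $\partial_\rho\psi>0$. Hence $\kappa=\kappa_1>0$.

**Adaptivity.** We compare likelihoods on fixed transcripts, as in Patarin (2008). Condition on the algorithm's random seed, and let $\mathcal W$ denote all weights except the readout. A transcript $y\in\mathbb R^Q$ determines the queries $x_1,\dots,x_Q$. Put

$$\Sigma_{\mathcal W}(y)=\big(\langle s_L(x_i),s_L(x_j)\rangle/n\big),\qquad \Sigma_*(y)=\big(K(\langle x_i,x_j\rangle)\big)+\sigma^2I.$$

Each query depends only on earlier answers. Given $\mathcal W$ and those answers, the next answer has the same Gaussian law as if the queries had been fixed in advance. So, wherever $\Sigma_{\mathcal W}(y)$ is nonsingular, the transcript has density $p_{\mathcal W}(y)$ equal to the $\mathcal N(0,\Sigma_{\mathcal W}(y))$ density at $y$. Set $p_{\mathcal W}=0$ elsewhere. The noisy oracle has the analogous density $p_*$, built from $\Sigma_*(y)$.

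Let $\mathbb P_*$ be the law under which $y\sim p_*$ is independent of $\mathcal W$. Then

$$d_{\rm TV}\big(\operatorname{Law}(\mathcal W,y),\,\mathbb P_*\big)\le\mathbb E_*\big(1-p_{\mathcal W}(y)/p_*(y)\big)_+. \tag{13}$$

Under $\mathbb P_*$ the queries are independent of $\mathcal W$, so (11) gives $\Sigma_{\mathcal W}(y)-\Sigma_*(y)\to0$ in probability. Moreover, $\sigma^2I\preceq\Sigma_*(y)\preceq QI$. The quantity $y^\top\Sigma_*(y)^{-1}y$ is a sum of squared standardized innovations, so it has the $\chi_Q^2$ law. Hence $p_{\mathcal W}/p_*\to1$ in probability, uniformly over algorithms, and (13) tends to zero. □

## H. Proof of Theorem 5.1

**Lower bound.** Condition again on the seed. Given $\mathcal W$, both $g$ and the answers are linear in the Gaussian readout. Let $\hat\Sigma_{\mathcal W}(y)$ be their $(k+Q)\times(k+Q)$ covariance matrix, with the queries determined by $y$ held fixed. The posterior covariance of $g$ given $(\mathcal W,y)$ is the Schur complement $\operatorname{Sch}\hat\Sigma_{\mathcal W}(y)$ obtained by eliminating the answers. Thus

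$$\mathbb E\|\hat g-g\|^2\ge\mathbb E\operatorname{tr}\operatorname{Sch}\hat\Sigma_{\mathcal W}(y). \tag{14}$$

We have $g_i=\int f\,d\pi_i$, where $\pi_i$ is the difference of the laws of $x(\mu e_i)$ and $x(-\mu e_i)$, divided by $2\mu$. These laws give mass $o(1)$ to every ball of radius $\delta_N$, uniformly in its center.

Let $\hat\Sigma_*(y)$ be the Gram matrix, under the kernel $K$, of $\pi_1,\dots,\pi_k$ and the point masses at the queries, with $\sigma^2$ added to the last $Q$ diagonal entries. By (11) and Fubini's theorem, $\hat\Sigma_{\mathcal W}-\hat\Sigma_*\to0$ in probability under $\mathbb P_*$. By (13), this also holds under the true law. The entries are bounded and the answer block of $\hat\Sigma_*$ is at least $\sigma^2I$. So the difference of the Schur complements tends to zero as well.

By (12), the kernel $K(\langle x,x'\rangle)-\kappa\langle P^\top x,P^\top x'\rangle$ is positive semidefinite. Also $\int P^\top x\,d\pi_i=e_i$. Let $\Theta$ have rows $(P^\top x_j)^\top$. Then

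$$\hat\Sigma_*\succeq\operatorname{Cov}(w,\ \Theta w+\sigma\zeta),\qquad w\sim\mathcal N(0,\kappa I_k),\quad \zeta\sim\mathcal N(0,I_Q)\text{ independent}.$$

Schur complements are monotone, so

$$\operatorname{tr}\operatorname{Sch}\hat\Sigma_*\ge\operatorname{tr}\big(\kappa^{-1}I+\sigma^{-2}\Theta^\top\Theta\big)^{-1}\ge\frac{k^2}{k/\kappa+Q\mu^2/\sigma^2}=\mathcal R.$$

The second inequality uses $\operatorname{tr}X^{-1}\ge k^2/\operatorname{tr}X$ and $\operatorname{tr}\Theta^\top\Theta\le Q\mu^2$. The integrand in (14) is nonnegative, so part 1 follows.

**Upper bound.** Put $d_i(x)=[f(x(\mu e_i))-f(x(-\mu e_i))]/(2\mu)$. Then $g_i=\mathbb E_xd_i(x)$, and (2) averages $d_i$ over $B$ independent examples. The two perturbed copies of one example have inner product $1-2\mu^2$. For independent examples, the inner products tend to $\pm\mu^2$. By (11) and (12),

$$\mathbb E\,d_i(x)^2\to V:=\frac{\sigma^2+K(1)-K(1-2\mu^2)}{2\mu^2},\qquad \mathbb E\,g_i^2\to V_0:=\frac{K(\mu^2)-K(-\mu^2)}{2\mu^2}=\kappa+O(\mu^4).$$

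The second limit proves part 3. Since $\rho_{0,\delta}(1)$ is Lipschitz in $\delta$, we have $K(1)-K(1-2\mu^2)=O(\mu)$. The variance across batches therefore tends to

$$\frac{V-V_0}B=\frac{\sigma^2+O(\mu)}{2B\mu^2}.$$

Multiply (2) by $V_0/(V_0+(V-V_0)/B)$. The limiting error per coordinate becomes $\big(V_0^{-1}+B/(V-V_0)\big)^{-1}$. Substituting $B=Q/(2k)$ and summing over the $k$ coordinates gives at most $(1+O(\mu))\mathcal R$. □
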